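# How deep and how often a rare class turns: softmax training with cross entropy and with noise-robust losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Under class imbalance, the predicted probability of a rare class falls at the start of training. Deng et al. (2021) attached to each loss function a *turning value*, the level at which this fall should reverse, and designed noise-robust losses around it. We ask how far the probability really falls, and how many times it can recover and fall again. We study these questions in the regime where the turning value was derived, with $K+1$ classes and arbitrary class frequencies. For generalized cross entropy with parameter $q$, the worst-case minimum lies below the turning value by a factor of exact order $K^{1/(1-q)}$. For cross entropy the factor is between $(K+1)/4$ and $(K+5)/4$. Call a rise by a factor $F$ followed by a fall by a factor $F$ a relapse. Under cross entropy, the largest possible number of relapses is $(1+o(1))\ln\ln K/\ln F$. For generalized cross entropy, and for every nonlinear loss in the family constructed by Deng et al., it is at least of order $(\ln K)^2/\ln F$.

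*Keywords:* Loss function; Class imbalance; Turning value; Softmax; Gradient flow

## 1. Introduction

In relation extraction and related tasks, one negative class holds most of the samples, and many positive classes share the rest. The labels are often noisy as well. Bounded losses are a standard defence against the noise (Ghosh et al., 2017; Zhang & Sabuncu, 2018), but they give little gradient to a class whose predicted probability is small. It therefore matters how small that probability becomes.

Minority classes have long been known to get worse before they get better (Anand et al., 1993; Francazi et al., 2023). Deng et al. (2021) quantified this for the stage at which the network cannot yet tell its inputs apart. For a loss $l$ and a class of frequency $\rho$, their turning value $\mu$ solves $\rho\,l'(\mu)=l'(1)$. Their gradient calculation shows that the *logit* of the class rises once its probability is below $\mu$. They read $\mu$ as the point where the *probability* turns, and use it as a constraint in loss design.

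However, a probability also depends on the other logits through the softmax normalizer. Effects of this coupling have been studied in fine-tuning (Ren & Sutherland, 2025), and recent work treats cross entropy (CE) dynamics with many classes. Tsiolis et al. (2026) describe the sequential learning of classes and the resulting scaling laws. Zucchet et al. (2026) analyze the logit flow for targets that are uniform on a subset. Closest to us, Benhaim et al. (2026) show, in a study of scaling laws, that each weight changes direction at most once along the CE flow. They also show that the probability vector travels an $\ell_1$ distance $O(\log\log K)$. An additive bound of this kind does not limit the relative changes of a small probability. To our knowledge, neither the worst-case depth of the fall nor the number of large reversals has been determined, even for CE.

The contributions are the following.

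1. For CE and generalized cross entropy (GCE), the turning value becomes a true lower bound after the class frequency is divided by $K+1$. A correction of this order is necessary. For CE we find the sharp leading constant, which is 4.
2. Under CE, every class recovers in time $O(\ln K/\rho)$, whatever the other frequencies are. It can relapse $(1+o(1))\ln\ln K/\ln F$ times, and no more.
3. Under GCE and the losses of Deng et al., a class can relapse $\Omega((\ln K)^2/\ln F)$ times. This can happen to a class with no samples at all, whose probability under CE is monotone.

Section 2 fixes the model. Section 3 states the results, which are proved in the appendices. Section 4 evaluates the bounds, and Section 5 discusses their limits.

## 2. Preliminaries

### 2.1. Losses and the turning value

There are $n=K+1\ge3$ classes, with frequencies $\rho_0,\dots,\rho_K\ge0$ summing to 1. Class 0 is the most frequent. A class is *rare* if $\rho_j\le1/n$ and *absent* if $\rho_j=0$.

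A sample with label $k$ incurs the loss $l(p_k)$, where $p_k$ is its predicted probability and $l\in C^2(0,1]$. Put $w=-l'$ and $h(p)=p\,w(p)$. We say that $l$ has *index* $\alpha\in(0,1]$ if

- $w$ is strictly decreasing and $w(1)=1$;
- $h$ is nondecreasing;
- $w(p)\sim c\,p^{-\alpha}$ as $p\to0$, for some $c>0$.

A loss of index $\alpha<1$ is bounded. The *power losses* are those with $w(p)=p^{-\alpha}$. They are CE for $\alpha=1$, and GCE with $q=1-\alpha$ otherwise.

Deng et al. optimize over linear combinations of $p^{i/M}$, $0\le i\le M$, subject to $l'\le0$, $l''\ge0$ and $(pl')'\le0$. After scaling, every nonlinear loss in this family has index $1-i/M<1$, where $i/M$ is its smallest positive exponent.

The turning value $\mu(\rho)$ solves $\rho\,w(\mu)=1$. Thus $\mu(\rho)\sim(c\rho)^{1/\alpha}$ as $\rho\to0$, and $\mu(\rho)=\rho^{1/\alpha}$ for a power loss.

### 2.2. Gradient flow at the softmax layer

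Assumption 1 of Deng et al. ignores the differences between inputs. We model this by giving every sample the same fixed feature vector. Training the softmax layer by gradient flow is then, up to a time scale, gradient flow on the logits $u$ for the risk $R=\sum_k\rho_kl(p_k)$. Here $p_k=e^{u_k}/Z$ and $Z=\sum_ke^{u_k}$. We start from the uniform prediction $u(0)=0$. The flow is

$$\dot u_k=p_k(a_k-\lambda),\qquad a_k=\rho_kw(p_k),\qquad\lambda=\sum_kp_ka_k=\sum_k\rho_kh(p_k)\le1.\tag{1}$$

If $p_j<\mu(\rho_j)$, then $a_j>1$ and $\dot u_j>0$, which is the calculation of Deng et al. The probability obeys a different equation, $\frac{d}{dt}\ln p_j=\dot u_j-\sum_kp_k\dot u_k$.

We use three elementary facts. First, $\rho_i\ge\rho_k$ implies $p_i\ge p_k$, strictly for $t>0$ if $\rho_i>\rho_k$. Indeed, the derivative of $u_i-u_k$ is $(\rho_i-\rho_k)h(p_k)$ plus a continuous multiple of $u_i-u_k$.

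Second, $\sum_ku_k=0$ at all times, and $z_k=e^{-u_k}$ satisfies

$$\dot z_k=(\lambda-a_k)/Z.\tag{2}$$

Third, define $\pi=e^{-\sigma}/Z$, where $\dot\sigma=\lambda\pi$ and $\sigma(0)=0$. This is the probability of every absent class, and it is defined even if no class is absent. The ratios $y_k=p_k/\pi$ satisfy

$$\sum_k\ln y_k=n\sigma,\qquad\frac{d}{dt}\ln y_k=\rho_kh(p_k)-\lambda\pi(y_k-1).\tag{3}$$

In particular $y_k\ge1$.

Our examples use absent classes. They concern finitely many times, so by continuity they persist when the zero frequencies are made small and positive.

## 3. The learning curve of a rare class

Section 3.1 treats the depth of the fall, and Section 3.2 sharpens the analysis for CE. Sections 3.3 and 3.4 count relapses.

### 3.1. The depth of the fall

**Theorem 1.** *For a power loss, any class frequencies, any class $j$ and all $t\ge0$,*

$$p_j(t)\ge\Big(\frac{\rho_j}{K+1}\Big)^{1/\alpha}.$$

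The proof is in Appendix A. Other classes may move in either direction, so we do not try to follow them. We look only at the times when $p_j/p_0$ sets a new minimum, and show that their effect on class $j$ is bounded at those times.

The dependence on $K$ cannot be improved.

**Theorem 2.** *For a loss of index $\alpha$ and the frequencies $(1-\rho,\rho,0,\dots,0)$,*

$$\limsup_{\rho\to0}\ \frac{\inf_tp_1(t)}{\mu(\rho)}\le\Big(\frac{4}{\alpha(K+1)}\Big)^{1/\alpha}.$$

The proof is in Appendix B. The cause is the conserved sum of the logits. What the $K-1$ absent classes lose goes mostly to the negative class, whose logit then outruns the rising logit of class 1.

### 3.2. Gradient analysis for cross entropy

For CE we have $\lambda=1$. Define

$$d_k=\rho_k-p_k+\pi=\frac{d}{dt}\ln y_k,\qquad\bar d=\sum_kp_kd_k,\qquad D=\max_kd_k.$$

Then

$$\sum_kd_k=n\pi,\qquad\frac{d}{dt}\ln\pi=-\bar d,\qquad\frac{d}{dt}\ln p_k=d_k-\bar d.\tag{4}$$

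**Lemma 1.** *Under CE the following hold for all $k$ and $0\le t<t'$.*

(i) *We have $0\le d_k\le\rho_k$. The ratio $y_k$ is nondecreasing, and $\pi$ and $D$ are nonincreasing.*

(ii) $p_k(t')\le(n+1)\,p_k(t)$.

(iii) $(t'-t)\,D(t')\le\ln(n+1)+\ln\big(\pi(t)/\pi(t')\big)$.

The lemma bounds the duration of the fall.

**Proposition 1.** *Under CE, for any class frequencies and $t>0$,*

$$\max_k|p_k(t)-\rho_k|\le\frac{2\ln(2n(n+1))}{t}.$$

Both statements are proved in Appendix C. The example in Appendix F shows that the factor $\ln n$ is needed. The lemma also gives the sharp leading constant for the depth.

**Theorem 3.** *Under CE, every rare class satisfies $p_j(t)\ge4\rho_j/(K+5)$ for all $t$. The statement is false with any coefficient larger than $4/(K+1)$.*

The proof is in Appendix D.

### 3.3. Relapses under cross entropy

Fix $F>1$. Class $j$ has $N$ *relapses* if there are times $t_0<t_1<\dots<t_{2N}$ with

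$$p_j(t_{2i-1})\ge F\max\{p_j(t_{2i-2}),\,p_j(t_{2i})\},\qquad i=1,\dots,N.$$

Let $N_l(K,F)$ be the supremum of $N$ over all classes and all class frequencies. A curve that falls once and then rises has no relapse.

**Theorem 4.** *For fixed $F>1$ and $K\to\infty$,*

$$(1-o(1))\frac{\ln\ln K}{\ln F}\le N_{\mathrm{CE}}(K,F)\le\frac{\ln\ln K}{\ln F}+O_F(1).$$

*The lower bound holds even when all positive classes are rare.*

The two bounds are proved in Appendices E and F. The double logarithm arises as follows. After class $j$ has risen once, $\ln\pi$ can fall only at a speed $O(\rho_j\ln K)$. Each relapse divides $\pi$ by at least $F$, and the sustainable speed drops in proportion. A further relapse needs a speed of order $\rho_j$. Hence $F^N=O(\ln K)$.

### 3.4. Relapses under bounded losses

Under a loss of index $\alpha<1$, the gradient of a class grows with its probability, so its recovery is abrupt. The recovering logits then pull down the logits of the classes already learned. This raises the probability of all rarer classes.

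Multiplying all frequencies by a constant only rescales time. We therefore work with unnormalized weights in the next lemma.

**Lemma 2.** *Let $l$ have index $\alpha<1$. Let exactly $m\geq1$ classes have positive weight, and let $g\ge1$ satisfy $m+g<n$. Put $A=n/m$, $\gamma=g/m$ and $\beta=\alpha(1+\gamma)$. Suppose that $\beta<1$, $\alpha A\ge14$ and $2\le Y\le(\alpha A/7)^{1/\beta}$, and put*

$$B=\frac\gamma\beta\ln\frac{\alpha A}{7}-\gamma\ln Y-\frac{9\,Y^{\beta-1}}{\alpha(1-\beta)}.$$

*Fix $\eta>0$ and $T_0$. If $g$ absent classes receive a sufficiently small common positive weight, then there are times $T_0<t'\le t''$ with $\pi(t')<\eta$ and $\ln(\pi(t'')/\pi(t'))\ge B-\eta$.*

Thus a group of about $m/\ln K$ new classes is enough to cause a relapse. Repeating the step gives the following bound.

**Theorem 5.** *For a loss of index $\alpha<1$, fixed $F>1$ and $K\to\infty$,*

$$N_l(K,F)\ge(1-o(1))\frac{(\ln K)^2}{2\alpha\ln F}.$$

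*This holds even when all positive classes are rare. The relapsing class can be absent, or it can be present and stay above its turning value throughout the relapses.*

Lemma 2 and Theorem 5 are proved in Appendix G.

## 4. Numerical values and consequences

The relation extraction task of Deng et al. has $K=96$. Table 1 evaluates Theorems 1–3 at this value. The entries are worst cases over class frequencies and are not measurements on that dataset.

**Table 1.** Bounds on the supremum of $\mu(\rho_j)/p_j(t)$ over rare classes, for $K=96$.

| Loss | At least | At most |
|---|---|---|
| CE | 24.25 | 25.25 |
| GCE, $q=0.5$ | 147 | 9409 |
| GCE, $q=0.7$ | 740 | $4.2\times10^6$ |

There are two ways to turn the turning value into a guarantee. For a power loss, one can compute it with $\rho_j/(K+1)$ in place of $\rho_j$, by Theorem 1.

For any loss of Section 2.1, one can instead freeze the negative logit at $u_0=0$ and train the others by (1). Then $p_j\le p_j/p_0=e^{u_j}$, so $u_j$ rises whenever $e^{u_j}<\mu(\rho_j)$. Hence the odds satisfy $p_j/p_0\ge\mu(\rho_j)$ at all times, with no dependence on $K$.

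## 5. Conclusion and discussion

The turning value marks a level below which a logit must rise. The probability can continue to fall by a factor polynomial in the number of classes, and it can reverse many times. The worst-case number of large reversals is doubly logarithmic in $K$ under CE, and at least of order $(\ln K)^2$ under the bounded losses considered here.

The results concern the flow (1). They do not cover feature learning or Adam, which has its own bias against rare classes (Kar, 2026). Two questions remain open within the model. We have proved Theorem 1 only for power losses, and we have no upper bound to match Theorem 5.

## Appendix A

**Proof of Theorem 1.** The claim is clear if $\rho_j=0$ or $t=0$. If $\rho_j=\rho_0$, then $p_j=p_0\ge1/n$. So assume $0<\rho_j<\rho_0$ and $t>0$.

Put $X_k=p_0/p_k=z_k/z_0\ge1$. For a power loss,

$$a_k/a_0=(\rho_k/\rho_0)X_k^\alpha.\tag{5}$$

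Let $\tau$ maximize $X_j$ on $[0,t]$. Then $\tau>0$, $X_j(\tau)>1$ and $\dot X_j(\tau)\ge0$.

*Step 1.* Put $\theta_k=(X_k(\tau)-1)/(X_j(\tau)-1)\ge0$. We claim that

$$1-a_k/a_0\le\theta_k\quad\text{at time }\tau.\tag{6}$$

Suppose not. The function $H=z_k-z_0-\theta_k(z_j-z_0)$ vanishes at $0$ and at $\tau$. If $H(t')\le0$ for some $t'\le\tau$, then

$$X_k(t')-1\le\theta_k(X_j(t')-1)\le X_k(\tau)-1.$$

By (5), $1-a_k/a_0>\theta_k$ then holds at $t'$ too. By (2),

$$Z\dot H=a_0-a_k-\theta_k(a_0-a_j)>0\quad\text{at }t'.$$

So $H$ has positive derivative wherever it is nonpositive. Since $H(0)=0$, this gives $H>0$ on $(0,\tau]$, a contradiction.

*Step 2.* All quantities in this step are taken at $\tau$. Let $\Gamma=a_0-\lambda=\sum_kp_k(a_0-a_k)$. The inequality $\dot u_j\le\dot u_0$ reads

$$p_j(a_j-a_0)\le(p_0-p_j)\Gamma.$$

Apply (6) to the terms $k\ne j$ of $\Gamma$, using $p_k\theta_k=p_j(p_0-p_k)/(p_0-p_j)$. This gives

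$$(a_j-a_0)(1+p_0-p_j)\le a_0\sum_{k\ne j}(p_0-p_k)=a_0\big(np_0-(1+p_0-p_j)\big).$$

Since $1+p_0-p_j\ge\max\{1,2p_0\}$, we obtain $a_j/a_0\le n\min\{p_0,1/2\}$. Put $b=\min\{p_0(\tau),\rho_0/2\}$. Then (5) gives $X_j(\tau)^\alpha\le nb/\rho_j$.

*Step 3.* At all times $\lambda\le h(p_0)$. Hence $\dot u_0\ge(\rho_0-p_0)h(p_0)$, while

$$\sum_kp_k\dot u_k\le\sum_kp_k\rho_kh(p_k)\le p_0h(p_0).$$

So $p_0$ increases whenever $p_0<\rho_0/2$, and therefore $p_0(t)\ge b$. Finally, since $b\le1$ and $\alpha\le1$,

$$p_j(t)=\frac{p_0(t)}{X_j(t)}\ge b\Big(\frac{\rho_j}{nb}\Big)^{1/\alpha}\ge\Big(\frac{\rho_j}{n}\Big)^{1/\alpha}.\qquad\square$$

## Appendix B

**Proof of Theorem 2.** Write $y=y_1$ and $W=y_0y_1$. By (3), $W=e^{n\sigma}$. Also $p_1=p_0y^2/W$. We have $\dot W=n\lambda p_0y\ge\rho_0h(1/n)$, so $W$ increases to infinity and can serve as the time variable. By (3),

$$\frac{dy}{dW}\le\frac{\rho\,y^2w(p_1)}{n\lambda W}.$$

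Fix $\eta\in(0,1)$. If $y\le2$, $W$ is large and $\rho$ is small, then $p_0$ and $\lambda$ are close to 1. So there is a constant $W_0$ such that, for small $\rho$,

$$w(p_1)/\lambda\le(1+\eta)\,c\,(W/y^2)^\alpha\quad\text{whenever }W\ge W_0\text{ and }y\le2.$$

The level $W_0$ is reached in bounded time, and $y\le e^{\rho t}$ by (3). Hence $y\le1+\eta$ up to that moment, if $\rho$ is small. Afterwards, as long as $y\le2$,

$$\frac{dy}{dW}\le(1+\eta)\frac{c\rho}{n}\,4^{1-\alpha}W^{\alpha-1}=(1+\eta)\frac{4c\rho}{\alpha n}\,\frac{d}{dW}\Big(\frac W4\Big)^\alpha.$$

Therefore $y\le2$ still holds when

$$\Big(\frac W4\Big)^\alpha=\frac{1-\eta}{1+\eta}\cdot\frac{\alpha n}{4c\rho}.$$

At that moment $p_1\le4/W$. Divide by $\mu(\rho)\sim(c\rho)^{1/\alpha}$, then let $\rho\to0$ and $\eta\to0$. $\square$

## Appendix C

**Proof of Lemma 1.** (i) Since $p_k\ge\pi$, we have $d_k\le\rho_k$. By (4),

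$$\dot d_k=-p_kd_k+(p_k-\pi)\sum_ip_id_i.$$

This is a linear system with nonnegative off-diagonal coefficients and row sums $-\pi<0$. Such a system preserves nonnegativity, and the largest coordinate of a nonnegative solution does not increase. As $d_k(0)=\rho_k\ge0$, it follows that $d_k\ge0$ and that $D$ is nonincreasing. The claims on $y_k$ and $\pi$ follow from $d_k\ge0$.

(ii) We have $\rho_k+\pi=p_k+d_k\le p_k+n\pi\le(n+1)p_k$. Hence

$$p_k(t')\le\rho_k+\pi(t')\le\rho_k+\pi(t)\le(n+1)p_k(t).$$

(iii) We use a version of the rising sun argument of F. Riesz. Take any $\epsilon$ for which $\epsilon(t'-t)$ exceeds the right side of (iii). Let $\tau$ maximize $\psi(s)=\epsilon s+\ln\pi(s)$ on $[t,t']$. Then $\psi(\tau)-\psi(t)>\ln(n+1)$, so $\tau>t$.

Suppose $d_k(\tau)>\epsilon$. Let $(\tau',\tau]$ be the longest subinterval of $(t,\tau]$ ending at $\tau$ on which $d_k>\epsilon$. By (4),

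$$\ln p_k(\tau)-\ln p_k(\tau')>\psi(\tau)-\psi(\tau')\ge0.$$

If $\tau'=t$, this contradicts (ii). Otherwise $d_k(\tau')=\epsilon<d_k(\tau)$. Then $p_k=\rho_k+\pi-d_k$ gives $p_k(\tau)<p_k(\tau')$, again a contradiction. Thus $D(t')\le D(\tau)\le\epsilon$. $\square$

**Proof of Proposition 1.** By (4), $\pi\le D\le n\pi$. So $|p_k-\rho_k|=|\pi-d_k|\le D$.

Let $2\tau$ maximize $sD(s)$ over $s\in[0,t]$. Then $D(\tau)\le2D(2\tau)$, so $\pi(\tau)/\pi(2\tau)\le2n$. Lemma 1(iii) on $[\tau,2\tau]$ gives

$$tD(t)\le2\tau D(2\tau)\le2\ln(2n(n+1)).\qquad\square$$

## Appendix D

**Proof of Theorem 3.** The second statement is Theorem 2 with $\alpha=1$. For the first, write $\rho=\rho_j>0$, $y=y_j$ and $P=\rho/p_j$. Then

$$d_j=\rho\Big(1-\frac{y-1}{Py}\Big),\qquad\dot y=y\,d_j\ge0,\qquad\dot P=P(\bar d-d_j).$$

If $\dot P>0$, then $\bar d>d_j$, so some $k\ne j$ has $d_k\ge\bar d$. By (4), $\bar d+d_j\le n\pi$. Since $P\pi=\rho/y$,

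$$\dot P>0\quad\Longrightarrow\quad\dot P\le n\rho/y-2Pd_j.\tag{7}$$

Let $y_*=2(n+1)/(n+2)<2$. Define

$$\Phi(y)=\frac{(n+2)(y-1)+1}{y^2}\quad(1\le y\le y_*),\qquad\Phi(y)=\Phi(y_*)=\frac{n+2}{2y_*}\quad(y>y_*).$$

This function is $C^1$ and nondecreasing. On $[1,y_*]$ it satisfies $y\Phi'=(n+2)/y-2\Phi$. Initially $P=n\rho\le1=\Phi(1)$.

We show that $P-\Phi(y)$ has nonpositive derivative whenever it is positive. This is clear if $\dot P\le0$, so assume $\dot P>0$ and $P>\Phi(y)$.

If $y\le y_*$, then $(y-1)/(Py)\le y/(n+2)\le2/(n+2)$. Hence $n\rho\le(n+2)d_j$, and (7) gives

$$\dot P\le d_j\big((n+2)/y-2\Phi(y)\big)=\frac{d}{dt}\Phi(y).$$

If $y>y_*$, then (7) gives

$$\dot P\le\rho\big((n-2)/y+2-2P\big)\le\rho\,(2-4/y_*)<0,$$

so this case does not occur.

Therefore $P\le\Phi(y_*)=(n+2)^2/(4(n+1))\le(n+4)/4$ at all times. $\square$

## Appendix E

**Proof of the upper bound in Theorem 4.** Let class $j$ have $N\ge1$ relapses at times $t_0<\dots<t_{2N}$. Then $\rho_j>0$, since otherwise $p_j=\pi$ is monotone. Put $f=F^{1/4}$, $\kappa=1-1/f$ and $Q=(f+1)/(f-1)$. We may assume

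$$F^{N-1}\ge\max\Big\{4Q,\ \frac1{(F-1)(f-1)}\Big\},\tag{8}$$

since otherwise $N=O_F(1)$.

*Step 1: the first rise.* Lemma 1(ii) gives $F\le n+1$. Let $\Lambda=\ln(\pi(t_0)/\pi(t_1))\ge0$. Since $d_j\le\rho_j$, we have $\ln F+\Lambda\le\rho_j(t_1-t_0)$. Lemma 1(iii) now gives

$$D(t_1)\le\rho_j\frac{\ln(n+1)+\Lambda}{\ln F+\Lambda}\le\rho_j\frac{\ln(n+1)}{\ln F}.\tag{9}$$

Also $F\pi(t_1)\le Fp_j(t_0)\le p_j(t_1)\le\rho_j+\pi(t_1)$, so $\pi(t_1)\le\rho_j/(F-1)$.

Since $y_j$ is nondecreasing, each fall of $p_j$ divides $\pi$ by at least $F$. Thus

$$\pi(t_{2N-1})\le F^{-(N-1)}\pi(t_1).\tag{10}$$

*Step 2: the last fall contains a fast drop of $\pi$.* By (8) and (10), $p_j(t_{2N-1})\le\rho_j+\pi(t_{2N-1})\le f\rho_j$. Hence $p_j(t_{2N})\le\rho_j/f^3$.

Let $I$ be the interval that ends at $t_{2N}$ and starts at the last earlier time with $p_j=f^2p_j(t_{2N})$. Then $I\subset[t_{2N-1},t_{2N}]$. On $I$ we have $p_j\le\rho_j/f$, so $d_j\ge\kappa\rho_j$. Hence $\ln\pi$ drops on $I$ by an amount

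$$\Lambda'\ge2\ln f+\kappa\rho_j|I|.$$

The interval $I$ contains $\lfloor\Lambda'/(2\ln f)\rfloor\ge\Lambda'/\ln F$ consecutive pieces on each of which $\pi$ is divided by $f^2$. One such piece $[\tau,\tau']$ therefore has

$$\tau'-\tau\le\frac{\ln F}{\kappa\rho_j}.\tag{11}$$

*Step 3: learned classes limit the speed.* Let

$$S=\{k:\ d_k(t_1)>Q\,(\pi(\tau)+d_k(\tau'))\}.$$

By (4), (8) and (10),

$$\sum_{k\notin S}d_k(t_1)\le2Qn\pi(\tau)\le n\pi(t_1)/2.$$

The full sum is $n\pi(t_1)$, so $|S|\ge n\pi(t_1)/(2D(t_1))$.

For $k\in S$, the bound $\rho_k\ge d_k(t_1)$ gives $p_k(\tau)\le\rho_k(1+1/Q)$ and $p_k(\tau')\ge\rho_k(1-1/Q)$. So $p_k(\tau')\ge p_k(\tau)/f$, and $y_k$ is multiplied by at least $f$ on $[\tau,\tau']$. No $y_k$ decreases. By (4) and (11),

$$|S|\ln f\le\int_\tau^{\tau'}n\pi\,dt\le\frac{4n\pi(\tau)\ln f}{\kappa\rho_j}.$$

Combining the two bounds on $|S|$ with (9) and (10), we get

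$$F^{N-1}\le\frac{\pi(t_1)}{\pi(\tau)}\le\frac{8D(t_1)}{\kappa\rho_j}\le\frac{8\ln(n+1)}{\kappa\ln F}.\qquad\square$$

## Appendix F

**Proof of the lower bound in Theorem 4.** Fix $G>F$ and $\delta,\epsilon\in(0,1)$ with $(1+\epsilon)F<G$. For large $n$, put

$$L=\ln n,\qquad N=\Big\lfloor\frac{(1-\delta)\ln L}{\ln G}\Big\rfloor,\qquad J=\lceil L^{\delta/2}\rceil,\qquad M_i=\frac{G^{-i}}{n}.$$

Let $\rho_0=1-M_0$, and $\rho_i=M_{i-1}-M_i=(G-1)M_i$ for $1\le i\le N$. The next $J$ classes have frequency $M_N/J$, and $j$ is one of them. The other classes are absent.

The frequencies are nonincreasing, and $\sum_{k>i}\rho_k=M_i$ for $0\le i\le N$. By (4) and $d_k\le\rho_k$,

$$\sum_{k\le i}d_k\ge n\pi-M_i.\tag{12}$$

*Step 1: $n\pi\le2M_0$ from time $t_0=4n$ on.* While $n\pi\ge2M_0$, (12) gives $d_0\ge n\pi/2$. While $n\pi\ge1/2$, we thus have $d_0\ge1/4$ and $y_0\le2n$. This phase lasts at most $4\ln(2n)$.

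Next, while $2M_0\le n\pi\le1/2$, we have $p_0\ge\rho_0-d_0\ge1/3$. So $\dot y_0=p_0d_0/\pi\ge n/6$, and $y_0\le n^2/2$. This phase lasts at most $3n$.

*Step 2: just before class $i$ is learned.* For $1\le i\le N$, put $t_{2i-1}=(L-\ln L)/\rho_i$. At this time $y_k\le e^{\rho_kt}\le n/L$ for all $k\ge i$. Sum $d_k\ge\rho_k-\pi y_k$ over the present classes $k\ge i$. This gives $n\pi\ge M_{i-1}-(N+J)n\pi/L$, so

$$n\pi(t_{2i-1})\ge(1-o(1))M_{i-1}.\tag{13}$$

*Step 3: just after class $i$ is learned.* By (3), $\frac{d}{dt}(1/y_k)\le-\rho_k/y_k+\pi$. Put $T_i=t_0+L/\rho_i$. By Step 1, for $k\le i$,

$$\frac1{y_k(T_i)}\le n^{-\rho_k/\rho_i}+\frac{2M_0}{n\rho_k}\le\frac{3M_0}{n\rho_k}.$$

Here we used $xn^{-x}\le1/n$ for $x\ge1$, and $\rho_i\le M_0$.

While $n\pi>(1+\epsilon)M_i$, we also have $y_k\le1+\rho_k/\pi<2n\rho_k/M_i$. During this period each $y_k$ with $k\le i$ therefore stays below $6L\,y_k(T_i)$. By (12), $\sum_{k\le i}\ln y_k$ meanwhile grows at rate at least $\epsilon M_i$. Hence

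$$n\pi(t_{2i})\le(1+\epsilon)M_i,\qquad\text{where }t_{2i}=T_i+\frac{(N+1)\ln(6L)}{\epsilon M_i}.\tag{14}$$

*Step 4: the falls.* Uniformly in $i$, we have $t_{2i}-t_{2i-1}=O((\ln L)^2/M_i)=o(1/\rho_j)$. So $y_j$ changes by a factor $1+o(1)$ on this interval. By (13) and (14), $p_j=\pi y_j$ is divided by at least $(1-o(1))G/(1+\epsilon)>F$.

*Step 5: the rises.* Both $t_{2i-1}$ and $t_{2i}$ equal $(1+o(1))L/\rho_i$, and $t_0=4/M_0$. So the times are increasing, and $t_{2i-1}-t_{2i-2}=\Omega(L/M_0)$.

On $[t_0,t_{2N}]$ we have $\rho_jt=O(L/J)$. Thus $p_j\le2M_0n^{-1+o(1)}\le\rho_j/2$, and $d_j\ge\rho_j/2$. On $[t_{2i-2},t_{2i-1}]$, the quantity $\ln y_j$ therefore grows by

$$\Omega\big(L/(JG^N)\big)=\Omega(L^{\delta/2}).$$

By Step 1, (13) and (14), $\pi$ is divided by at most 4 on the same interval. So $p_j$ is multiplied by more than $F$.

Class $j$ thus has $N$ relapses. Let $\delta\to0$ and $G\to F$. $\square$

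In this example $p_1(t_1)\le2M_0/L=o(\rho_1)$. Hence $t_1|p_1(t_1)-\rho_1|=(1-o(1))\ln n$, as claimed after Proposition 1.

## Appendix G

Throughout this appendix $\alpha<1$, so $l$ extends continuously to $[0,1]$.

**Convergence of the flow.** The risk has a unique minimizer $p^*$ on the simplex, and $p_k^*>0$ exactly for the present classes. This is because $l$ is strictly decreasing and strictly convex, with $l'(0+)=-\infty$.

We check that $p(t)\to p^*$. Agarwal et al. (2021) prove a related statement for softmax policy gradient. By (2) and convexity,

$$\frac{d}{dt}\sum_kp_k^*z_k=\frac1Z\sum_k(p_k-p_k^*)a_k\le-\frac{R(p)-R(p^*)}{Z}.$$

Hence $\int_0^\infty(R(p)-R(p^*))Z^{-1}dt\le1$.

If $\int_0^\infty Z^{-1}dt$ were finite, (2) would bound every $z_k$ from above. Since $\prod_kz_k=1$, the normalizer $Z$ would then be bounded, a contradiction. So that integral diverges. As $R(p(t))$ is nonincreasing, it tends to $R(p^*)$, and $p(t)\to p^*$. In particular, $\pi\to0$ if some class is absent.

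**Proof of Lemma 2.** Let $R$, $p^*$ and $\lambda^*>0$ be the risk and the limiting values for the original weights. Give $g$ absent classes the weight $\varepsilon$. We choose $T>T_0$ large and then $\varepsilon$ small. Below, $o(1)$ denotes an error that these choices make arbitrarily small, uniformly for $t\ge T$.

At time $T$ the new trajectory is close to the original one. The new risk is nonincreasing and differs from $R$ by $O(\varepsilon)$. So $R(p(t))\le R(p^*)+o(1)$, and hence $p(t)=p^*+o(1)$, for all $t\ge T$. In particular $\lambda=\lambda^*+o(1)$ and $\pi=o(1)$.

Let $y$ be the common ratio $y_k$ of the new classes, and $\theta=1/y\le1$. Then $\theta(T)=1+o(1)$. Let $C$ be the geometric mean of the positive coordinates of $p^*$. The two identities in (3) become

$$\pi=(1+o(1))\,Ce^{-A\sigma}y^\gamma,\qquad\frac{d\theta}{d\sigma}=1-\theta-\phi,\qquad\text{where }\phi=\frac{\varepsilon\,w(\pi y)}{\lambda}.$$

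Since $\pi\to0$ and $y\ge1$, we have $\sigma\to\infty$. Use $\xi=c\varepsilon e^{\alpha A\sigma}/(\alpha A\lambda^*C^\alpha)$ as the time variable. It increases to infinity from $\xi(T)=o(1)$. Since $\pi y=o(1)$, there is a constant $C'$ such that

$$\phi=(1+o(1))\,\alpha A\,\xi\,\theta^\beta,\qquad\frac{d\theta}{d\xi}=\frac{1-\theta-\phi}{\alpha A\xi},\qquad\pi=(1+o(1))\,C'\xi^{-1/\alpha}y^\gamma.\tag{15}$$

It follows that $d\theta/d\xi\ge-(1+o(1))$. At $\xi=1/3$ we therefore have $\theta>1/2$ and $\phi>\alpha A/7\ge2$.

From then on, while $\phi\ge2$, we have $1-\theta-\phi\le-\phi/2$. So $d\theta/d\xi\le-\theta^\beta/3$, that is,

$$\frac{d}{d\xi}\theta^{1-\beta}\le-\frac{1-\beta}{3}.\tag{16}$$

Since $\theta>0$, there is a first $\xi_2>1/3$ with $\phi=2$. By (15), $y^\beta\ge\alpha A/7$ at $\xi_2$. So $y=Y$ at some $\xi_1\in[1/3,\xi_2]$.

By (16), $\xi_2-\xi_1\le3Y^{\beta-1}/(1-\beta)$. Hence $\ln(\xi_2/\xi_1)\le9Y^{\beta-1}/(1-\beta)$. The last formula in (15) now shows that $\ln\pi$ increases by at least $B-o(1)$ between $\xi_1$ and $\xi_2$. $\square$

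**Proof of Theorem 5.** Fix $\delta\in(0,1/2)$ and let $n$ be large. Start with $m=\lceil n^\delta\rceil$ present classes, where class 0 has weight 1 and the others have weight $1/n$. As long as $m\le n^{1-\delta}$, apply Lemma 2 with

$$g=\Big\lceil\frac{(1+\delta)\,\alpha\,m\ln F}{\ln(n/m)}\Big\rceil,\qquad Y=\ln n,$$

using a new weight below $1/n$, and replace $m$ by $m+g$.

Uniformly over the steps, as $n\to\infty$,

$$\gamma\ln A=(1+\delta+o(1))\,\alpha\ln F,\qquad\gamma=O(1/\ln n),\qquad\beta\to\alpha.$$

So the hypotheses of the lemma hold, and $B=(1+\delta+o(1))\ln F>\ln F$.

Each step adds a relapse of $\pi$. To see this, suppose there are $N$ relapses at times $t_0<\dots<t_{2N}$, with strict inequalities. They persist when the new weight is small. Apply the lemma with $T_0=t_{2N}$ and $\eta$ small. Replace $t_{2N}$ by $t'$, and put $t_{2N+1}=t''$. Since $\pi\to0$, a large $t_{2N+2}$ completes the new relapse, and all inequalities are strict.

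It remains to count the steps. One step lowers $\frac12(\ln A)^2$ by at most $\gamma\ln A$. In total this quantity falls by at least $\frac12(1-2\delta-o(1))(\ln n)^2$. The number of steps is therefore at least

$$\frac{(1-2\delta-o(1))(\ln n)^2}{2(1+\delta)\,\alpha\ln F}.$$

Absent classes remain at the end, and their probability is $\pi$. If one of them receives a sufficiently small positive weight, it keeps these relapses and stays above its turning value until they are over. Letting $\delta\to0$ finishes the proof. $\square$
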